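# Regression Adjustment on Curved Summary Manifolds: Sharp Bandwidths and Simulation Budgets for Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression-adjusted approximate Bayesian computation when the summary statistics concentrate, at rate $n^{-1/2}$, near a $p$-dimensional submanifold. Li and Fearnhead proved that the linear adjustment recovers the posterior for bandwidths $o(n^{-3/10})$. We determine the exact threshold for every polynomial degree. It is $n^{-1/(2j)}$, where $j$ is an order of contact that depends on the embedding. For the linear adjustment it is generically $n^{-1/4}$. For higher degrees, curvature increases $j$, so additional summaries can lower the exponent of the simulation cost. We also find the limit of the linear adjustment beyond its threshold and under misspecification. Finally, we prove that amortized inference for $\alpha$-Hölder simulators can recover the posterior if and only if the number of simulations grows faster than $n^{p/(2\alpha)}$. Regression adjustment attains this rate.

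## 1. Introduction

Many scientific models can be simulated but have no tractable likelihood. Simulation-based inference learns the posterior of such a model from simulated pairs of parameters and summary statistics (Cranmer et al., 2020). Simulations usually dominate the cost, so a basic question is how their number $N$ must grow with the size $n$ of the observed data set.

The available answers come from two lines of work: (i) the large-sample theory of approximate Bayesian computation, or ABC (Frazier et al., 2018; Li & Fearnhead, 2018a,b); (ii) the theory of neural posterior estimation (Frazier et al., 2024).

In (i), one keeps the simulations whose summaries fall within a bandwidth $\varepsilon$ of the observed summary. Plain ABC needs $\varepsilon=o(n^{-1/2})$. Li & Fearnhead (2018b, Theorem 1) showed that $\varepsilon=o(n^{-3/10})$ suffices after the linear regression adjustment of Beaumont et al. (2002). To our knowledge this is still the best guarantee, and neither the true threshold nor the behavior beyond it has been determined. For misspecified models, Frazier et al. (2020, Corollary 2 of the arXiv version) express the limit of the adjustment through a limiting slope, whose existence they assume and whose value they leave unidentified. In (ii), the analysis and experiments call for $N$ to grow faster than $n$. We know of no matching lower bound in either line of work.

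Our starting point is that the adjustment is a local regression on data lying close to an embedded manifold. Liu et al. (2023) showed that in such a regression the normal coordinates behave like higher powers of the tangential ones. The normal slopes therefore absorb higher derivatives of the target, divided by curvatures, unless noise hides the bending. In ABC the neighborhood and the noise both shrink with $n$, and their competition decides whether the posterior is correct.

To be precise, let $\theta\in\Theta\subset\mathbb R^p$ have prior density $\pi$, and write the simulated summary as
$$S=b(\theta)+\delta W\in\mathbb R^d,\qquad \delta=\delta_n\to0 .$$
Typically $\delta=n^{-1/2}$. We call $b(\Theta)$ the summary manifold. Let $s_n$ be the observed summary and $K$ a kernel. Draw $N$ i.i.d. triples $(\theta_i,S_i,\omega_i)$, with $\theta_i\sim\pi$ and weights $\omega_i\in[0,1]$ satisfying
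$$\mathbb E[\omega_i\mid\theta_i,S_i]=K\big((S_i-s_n)/\varepsilon\big).$$
This covers both rejection sampling and kernel weighting. Write $\langle\cdot\rangle$ for the normalized weighted average. We allow $N=\infty$, meaning the population average. The **adjustment of degree $r$** takes a least-squares fit among polynomial maps $\mathbb R^d\to\mathbb R^p$ and corrects each draw:
$$\hat f\in\arg\min_{\deg f\le r}\big\langle|\theta-f(S)|^2\big\rangle,\qquad \theta^*=\theta-\hat f(S)+\hat f(s_n).\tag{1}$$
The law of $\theta^*$ under $\langle\cdot\rangle$ is the adjusted posterior.

We address three questions:

1. For which bandwidths is the adjusted posterior asymptotically correct (Theorem 2.5)?
2. What does the linear adjustment converge to at larger bandwidths, or when $s_n$ lies off the manifold (Theorems 2.8 and 2.9)?
3. How many simulations does any method need if it simulates before seeing $s_n$ (Theorem 3.1)?

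The table compares guarantees for $\delta=n^{-1/2}$. Here $x\ll y$ means $x/y\to0$, and $j_r\ge r+1$ is defined in Section 2.2.

| Method | Bandwidth $\varepsilon\ll$ | Prior simulations $N\gg$ |
|---|---|---|
| No adjustment | $n^{-1/2}$ | $n^{p/2}$ |
| Linear (Li & Fearnhead, 2018b) | $n^{-3/10}$ | $n^{3p/10}$ |
| Linear (this paper; generically sharp bandwidth) | $n^{-1/4}$ | $n^{p/4}$ |
| Degree $r$ (this paper; sharp bandwidth) | $n^{-1/(2j_r)}$ | $n^{p/(2j_r)}$ |

### Other related work

**Regression adjustment and simulation-based inference.** Blum (2010) computed the bias and variance of linear and quadratic adjustments for fixed $n$, where the rates deteriorate with $d$. Blum & François (2010) introduced neural adjustments, and Papamakarios & Murray (2016) learned the whole conditional density. Recent theory treats minimax contraction of ABC in nonparametric problems (Nguyen, 2026) and learned summaries (Li & Tang, 2026). We keep the summaries fixed and ask for the shape of the posterior as well as its rate.

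**Local regression on manifolds.** Bickel & Li (2007) showed that local polynomial regression adapts to intrinsic dimension. Curvature effects in local linear fits also appear in attractor reconstruction (Sauer et al., 1998) and locally linear embedding (Wu & Wu, 2018). From Liu et al. (2023) we take the grading of normal directions by powers of the neighborhood size, and its comparison with the noise level.

**Curvature in parametric inference.** The tensor that limits the linear adjustment is the parameter-effects curvature of Bates & Watts (1980). The covariances in Section 2.3 are analogues of the bounds of Bhattacharyya (1946). Lemma 2.3 uses the integration by parts behind the Cramér–Rao inequality. The lower bound in Section 3 adapts the classical unobserved-bump argument (Novak, 1988).

## 2. Regression adjustment on embedded manifolds

The dimensions $p\le d$ and the degree $r\ge1$ are fixed, and limits are taken as $n\to\infty$.

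**Assumptions.**

- **A.1** $\Theta$ is compact and $\theta_0$ is an interior point. The density $\pi$ is bounded, and is continuous and positive at $\theta_0$.
- **A.2** $b$ is continuous on $\Theta$ and differentiable at $\theta_0$, and $J=Db(\theta_0)$ has rank $p$.
- **A.3** $\sup_{n,\theta}\mathbb E_{n,\theta}|W|^q<\infty$ for every $q$. Whenever $\theta_n\to\theta_0$, the law of $W$ under $(n,\theta_n)$ converges weakly to $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$.
- **A.4** $K(v)\in[0,1]$ is a nonincreasing function of $|v|$, is positive near $0$, and is $O(|v|^{-q})$ for every $q$.
- **A.5** $b(\theta)\ne b(\theta_0)$ for $\theta\ne\theta_0$, and $\xi_n=(s_n-b(\theta_0))/\delta$ is bounded. Moreover $\delta\ll\varepsilon\ll1$ and $N\varepsilon^p\to\infty$.

We treat $s_n$ as deterministic. A conclusion valid for every bounded sequence $\xi_n$ is uniform on bounded sets. By conditioning, it also holds for random $\xi_n=O_P(1)$ independent of the simulations.

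Li & Fearnhead (2018b) already cover $\varepsilon=O(\delta)$. They allow noncompact $\Theta$, but require densities and a rate in the central limit theorem, which A.3 does not.

Procedure (1) commutes with translations, so we set $\theta_0=0$ and $b(\theta_0)=0$. The following notion describes the weighted sample.

Let $\nu$ be a probability measure on $\mathbb R^p$ with a density. A sequence of laws on $\mathbb R^p\times\mathbb R^d$ is **$\nu$-regular** if it converges weakly to $\nu\otimes\mathcal N(0,\Sigma)$ and each of its moments stays bounded. A pair with the limit law is written $(U,Z)$.

**Lemma 2.1 (Local representation of the weighted sample).** *Assume A.1–A.5. Let $U=\theta/\varepsilon$ and $\nu(du)\propto K(Ju)\,du$. Every subsequence has a further subsequence along which the law of $(U,W)$ under $\langle\cdot\rangle$ is almost surely $\nu$-regular.*

The proof is in Appendix A. It also shows that the acceptance rate has order $\varepsilon^p$. By the subsequence criterion for convergence in probability, we may fix an outcome on which the laws are regular and argue deterministically. We do so throughout.

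Regularity has a consequence that we use repeatedly. The Gram matrix of the monomials up to a fixed degree converges, and its limit is positive definite because the limit law has a density. Hence:

**(P)** For polynomials $\rho_n$ of bounded degree, $\langle|\rho_n(U,W)|^2\rangle$ is bounded if and only if the coefficients are bounded. If $\rho_n\to\rho$ coefficientwise, then $\rho_n(U,W)$ converges to $\rho(U,Z)$ in law and in all moments.

Next we identify the target. Put
$$V_1=(J^T\Sigma^{-1}J)^{-1},\qquad B_1=V_1J^T\Sigma^{-1}.$$

**Lemma 2.2 (The true posterior).** *Assume A.1, A.2 and A.5. Suppose that $W$ has densities $g_{n,\theta}(w)\le C(1+|w|)^{-p-1}$, and that $g_{n,\theta_n}$ converges uniformly to the $\mathcal N(0,\Sigma)$ density $\varphi_\Sigma$ whenever $\theta_n\to0$. Then the total variation distance between the posterior of $\theta/\delta$ given $S=s_n$ and $\mathcal N(B_1\xi_n,V_1)$ tends to zero.*

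*Proof.* The rank condition, identifiability and compactness give
$$|b(\theta)|\ge c|\theta|\quad\text{on }\Theta.\tag{2}$$
Pass to a subsequence with $\xi_n\to\xi$. The posterior density of $t=\theta/\delta$ is proportional to $\pi(\delta t)\,g_{n,\delta t}(\xi_n-b(\delta t)/\delta)$. This converges pointwise to $\pi(0)\varphi_\Sigma(\xi-Jt)$, and by (2) it is at most $C(1+|t|)^{-p-1}$. Dominated convergence finishes the proof. ∎

Accordingly, we call the adjustment **exact** if the 2-Wasserstein distance between the law of $\theta^*/\delta$ and $\mathcal N(B_1\xi_n,V_1)$ tends to zero in probability.

### 2.1 A parabola in $\mathbb R^2$

We begin with an idealized design that can be solved in closed form. Let $x$ be uniform on $[-L,L]$, let $W\sim\mathcal N(0,I_2)$ be independent of $x$, and put
$$S=(x,\kappa x^2)+\delta W,\qquad \theta=x+ax^2,\qquad a\ne0 .$$
Here $V_1=1$ and $B_1=(1,0)$. The two summaries are uncorrelated and $\operatorname{Var}(x^2)=4L^4/45$. The linear fit therefore has slopes
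$$w_1=\frac{L^2}{L^2+3\delta^2},\qquad w_2=\frac{a\kappa L^4}{\kappa^2L^4+\frac{45}{4}\delta^2}.$$
The second is the noise–curvature formula of Liu et al. (2023, Section 3.2). The variance of the adjusted posterior is the residual variance, so
$$\frac{\operatorname{Var}\theta^*}{\delta^2}=\frac{L^2}{L^2+3\delta^2}+\frac{a^2L^4}{\kappa^2L^4+\frac{45}4\delta^2}.$$

For $\kappa\neq0$ and $L\gg\delta$, this example shows three effects that we prove in general below.

1. **The linear threshold is $L\asymp\sqrt\delta$.** Below it the variance ratio tends to $1$. Above it the ratio tends to $1+a^2/\kappa^2$, because the fit removes the quadratic term through the normal coordinate and picks up that coordinate's noise.
2. **Curvature helps polynomial fits.** The products $s_1s_2/\kappa$ and $s_2^2/\kappa^2$ reproduce $x^3$ and $x^4$. Their gradients vanish at the origin, so they add no noise at order $\delta$.
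3. **Small curvature amplifies misspecification.** If $L\gg\sqrt\delta$, moving the observed summary from $0$ to $(0,t)$ shifts the adjusted posterior by approximately $at/\kappa$.

### 2.2 Submanifolds of any codimension

In general the regressors in (1) are nearly collinear on several scales. We avoid inverting their Gram matrix by absorbing the Taylor remainder of $b$ into the noise.

Suppose that for some $\alpha>1$ there is a polynomial map $T$ with $T(0)=0$, $DT(0)=J$ and
$$|b(\theta)-T(\theta)|\le C|\theta|^\alpha\ \text{ on }\Theta,\qquad \varepsilon^\alpha\ll\delta.\tag{3}$$
Define $Y$ by $S=T(\varepsilon U)+\delta Y$. Then $|Y-W|\le o(1)|U|^\alpha$, so $(U,Y)$ is also $\nu$-regular and (P) applies to it. To a polynomial map $f$ associate
$$\rho[f](u,y)=\frac{\varepsilon u-f\big(T(\varepsilon u)+\delta y\big)}{\delta}.$$
For $\deg f\le r$ this is a polynomial of bounded degree. Since $s_n=\delta\xi_n$, we have the identities
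$$\frac{\theta-f(S)}\delta=\rho[f](U,Y),\qquad \frac{\theta^*}{\delta}=\rho[\hat f](U,Y)-\rho[\hat f](0,\xi_n).\tag{4}$$

**Lemma 2.3 (Rigidity of efficient residuals).** *Assume (3), $\delta\ll\varepsilon\ll1$ and regularity. Let $f_n$ have degree at most $r$ and satisfy*
$$\limsup\ \delta^{-2}\big\langle|\theta-f_n(S)|^2\big\rangle\le\operatorname{tr}V_1 .$$
*Then $\rho[f_n](u,y)\to-B_1y$ coefficientwise.*

*Proof.* By (P), the coefficients of $\rho_n=\rho[f_n]$ are bounded. Let $\rho$ be any subsequential limit. Then $\mathbb E|\rho(U,Z)|^2\le\operatorname{tr}V_1$.

The chain rule gives the polynomial identity
$$I+D_y\rho_n(u,y)\,DT(\varepsilon u)=\frac\delta\varepsilon\,D_u\rho_n(u,y).$$
The right side tends to zero, so $(D_y\rho)J=-I$. Gaussian integration by parts and $\Sigma B_1^T=JV_1$ yield
$$\mathbb E\big[\rho(U,Z)(B_1Z)^T\big]=\mathbb E[D_y\rho]\,\Sigma B_1^T=-V_1 .$$
Since $B_1\Sigma B_1^T=V_1$, it follows that
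$$\mathbb E|\rho(U,Z)+B_1Z|^2=\mathbb E|\rho(U,Z)|^2-\operatorname{tr}V_1\le0 .$$
The law of $(U,Z)$ has a density, so $\rho(u,y)=-B_1y$ identically. ∎

**Lemma 2.4 (A sufficient condition).** *Assume A.1–A.5 and (3). Suppose that some $f_0$ of degree at most $r$ has $Df_0(0)=B_1$, and that $f_0(T(\theta))-\theta$ has no terms of degree below $\alpha$. Then the adjustment of degree $r$ is exact. Such an $f_0$ exists whenever $\alpha\le r+1$.*

*Proof.* Write
$$\rho[f_0]=\frac{\varepsilon u-f_0(T(\varepsilon u))}{\delta}-\frac{f_0(T(\varepsilon u)+\delta y)-f_0(T(\varepsilon u))}{\delta}.$$
The first fraction has coefficients $O(\varepsilon^\alpha/\delta)$. The second equals $B_1y$ plus a polynomial with coefficients $O(\varepsilon+\delta)$. Thus $\delta^{-2}\langle|\theta-f_0(S)|^2\rangle\to\operatorname{tr}V_1$.

The least-squares fit does at least as well, so Lemma 2.3 gives $\rho[\hat f]\to-B_1y$. By (4), $\theta^*/\delta-B_1\xi_n$ is a polynomial in $(U,Y)$ whose coefficients converge to those of $-B_1y$. Exactness follows from (P).

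For the last claim, $B_1T$ has derivative $I$ at $0$. Let $\psi$ be the Taylor polynomial of degree $r$ of its local inverse, and take $f_0(s)=\psi(B_1s)$. ∎

From here to the end of Section 2, $b$ is smooth near $0$, and $D_j(\theta)$ denotes its homogeneous Taylor term of degree $j$. Define the **order of contact**
$$j_r=\sup\Big\{j\in\mathbb N:\ \exists f,\ \deg f\le r,\ Df(0)=B_1,\ f(b(\theta))=\theta+O(|\theta|^j)\Big\}.$$
It measures how accurately a polynomial with the efficient gradient can invert $b$ along the manifold.

**Theorem 2.5 (Sharp bandwidth threshold).** *Assume A.1–A.5 and $\varepsilon\le\delta^c$ for some $c>0$. The adjustment of degree $r$ is exact if and only if*
$$\varepsilon^{j_r}\ll\delta,\tag{5}$$
*where (5) is understood to hold if $j_r=\infty$. Moreover:*

1. *If (5) holds, $N=\infty$, and the convergence in A.3 is in total variation, then exactness also holds in total variation.*
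2. *If (5) fails, then even the law of $(\theta^*-\langle\theta^*\rangle)/\delta$ does not converge weakly, in probability, to $\mathcal N(0,V_1)$.*

*Proof.* Suppose (5) holds. Take $\alpha=j_r$, or any integer $\alpha>\max(1,1/c)$ if $j_r=\infty$. Lemma 2.4 applies with $T$ the Taylor polynomial of degree $\alpha-1$. Statement 1 is proved in Appendix A.

It remains to prove statement 2, which implies necessity. Put $j=j_r<\infty$. Suppose that the centered law converges, although $\varepsilon^j/\delta\ge c'>0$ along a subsequence. Pass to a further subsequence and an outcome on which this convergence and regularity both hold. Choose an integer $\alpha>\max(j,1/c)$, and let $T$ be the Taylor polynomial of degree $\alpha-1$. Then (3) holds.

Least-squares residuals have mean zero, so the centered variable is $\rho_n(U,Y)$, where $\rho_n=\rho[\hat f]$. The coefficients of $\rho_n$ are bounded. Otherwise, dividing by their norm and using tightness would produce a nonzero polynomial that vanishes at $(U,Z)$ almost surely. By (P), $\langle|\rho_n|^2\rangle\to\operatorname{tr}V_1$, and Lemma 2.3 gives $\rho_n\to-B_1y$.

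In particular,
$$D\hat f(0)=-D_y\rho_n(0,0)\to B_1,\qquad \rho_n(\cdot,0)\to0 .$$
The part of degree $i$ of $\rho_n(\cdot,0)$ is $\varepsilon^i/\delta$ times the part of degree $i$ of $\mathrm{id}-\hat f\circ T$. For $1\le i\le j$ this factor is at least $c'$, so these parts of $\mathrm{id}-\hat f\circ T$ tend to zero.

Consider the linear map
$$\Lambda f=\big(Df(0),\ \text{the terms of degrees }1,\dots,j\text{ of }f\circ T\big),\qquad \deg f\le r .$$
We have shown that $\Lambda\hat f\to(B_1,\mathrm{id})$. The coefficients of $\hat f$ may diverge, but $\Lambda$ does not depend on $n$ and its range is closed. Hence $\Lambda f=(B_1,\mathrm{id})$ for some $f$, which we may take with $f(0)=0$. Since $\alpha\ge j+1$, we obtain $f(b(\theta))=\theta+O(|\theta|^{j+1})$. This contradicts the definition of $j_r$. ∎

The next result shows how the embedding controls $j_r$. Call $b$ **$k$-nondegenerate** if the vectors $\partial^\gamma b(0)$, $1\le|\gamma|\le k$, are linearly independent. For a curve, this says that its first $k-1$ Frenet curvatures are nonzero.

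**Proposition 2.6 (Geometry of the order of contact).** *Always $j_r\ge r+1$. In addition:*

1. *$j_1$ is the least $j\ge2$ with $B_1D_j\not\equiv0$.*
2. *If $b$ maps a neighborhood of $0$ into a $p$-plane, then $j_r=r+1$ unless the Taylor term of degree $r+1$ of $(B_1b)^{-1}$ vanishes.*
3. *If $r\ge2$ and $b$ is $k$-nondegenerate, then $j_r\ge rk+1$.*
4. *Let $r\ge2$ and $d\ge r(g^p-1)$ for an integer $g\ge2$. Then $j_r\ge g^r$ whenever the Taylor coefficients of $b$ of degree below $g^r$ lie outside a proper algebraic set.*

*Proof.* The general bound follows from the construction of $f_0$ in Lemma 2.4. For statement 1, the only candidate is $f(s)=B_1s$.

In statement 2, $b=JB_1b$ near $0$. Contact of order $r+2$ would make the polynomial $x\mapsto f(Jx)$, of degree at most $r$, agree with $(B_1b)^{-1}$ through degree $r+1$.

For statements 3 and 4, consider scalar polynomials $P$ having only terms of degrees $2,\dots,r$. Let $\Lambda_mP$ consist of the terms of degrees $2,\dots,m$ of $P\circ b$. If $\Lambda_m$ is onto, we can correct each component of $B_1s$ without changing its gradient at $0$, and so $j_r\ge m+1$.

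Under $k$-nondegeneracy there are linear functionals with $\ell_\gamma(b(\theta))=\theta^\gamma+O(|\theta|^{k+1})$ for $1\le|\gamma|\le k$. Every monomial of degree between $2$ and $rk$ is a product of between $2$ and $r$ such $\theta^\gamma$. The corresponding product of the $\ell_\gamma\circ b$ equals that monomial plus terms of higher degree. Elimination in order of degree shows that $\Lambda_{rk}$ is onto.

For statement 4, put $m=g^r-1$. The minors of $\Lambda_m$ are polynomials in the Taylor coefficients, so one example with $\Lambda_m$ onto suffices. Let the coordinates of $b$ be the monomials
$$\theta^{g^l\gamma},\qquad 0\le l<r,\quad \gamma\in\{0,\dots,g-1\}^p\setminus\{0\},$$
padded with zeros. Expanding exponents in base $g$ writes every monomial of degree between $2$ and $m$ as a product of at most $r$ coordinates. If there is only one factor, we can split it in two. For $|\gamma|\ge2$, split $\gamma$. For $|\gamma|=1$ we have $l\ge1$, and use $g^l=(g-1)g^{l-1}+g^{l-1}$. ∎

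We draw two conclusions.

1. **The linear threshold is $\sqrt\delta$** whenever the parameter-effects curvature $B_1D_2$ is nonzero. This replaces the sufficient condition $\varepsilon\ll\delta^{3/5}$ by a necessary and sufficient one.
2. **More summaries can mean fewer simulations.** For finite $j_r$, a suitable bandwidth exists as soon as $N\gg\delta^{-p/j_r}$. With $p=1$ and $\delta=n^{-1/2}$, the quadratic adjustment on a generically parameterized line has budget $N\gg n^{1/6}$. On a curve in $\mathbb R^d$ with nonzero Frenet curvatures, $N\gg n^{1/(4d+2)}$ suffices. This comparison concerns exponents at fixed $d$, and the constants may grow quickly with $d$.

### 2.3 The linear adjustment beyond its threshold

Let $r=1$ and denote the fitted slope by $\hat B$. Let $\mathcal O_k\subset\mathbb R^d$ be the osculating space spanned by the values of $D_1,\dots,D_k$, with $\mathcal O_0=\{0\}$. The slopes that invert $b$ through degree $k$ form the affine space
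$$\mathcal A_k=\{B\in\mathbb R^{p\times d}:\ BJ=I,\ BD_j\equiv0\text{ for }2\le j\le k\}.$$
When it is nonempty, let $B_k$ minimize $\operatorname{tr}(B\Sigma B^T)$ over it, and put $V_k=B_k\Sigma B_k^T$. By the Gauss–Markov theorem, this agrees with our notation for $k=1$, and $V_1\preceq V_2\preceq\cdots$.

For $k\ge2$, project each component of $D_k$ in $L^2(\nu)$ onto
$$\mathcal H_k=\operatorname{span}\big(\{1\}\cup\{z^TD_j:\ 1\le j<k,\ z\perp\mathcal O_{j-1}\}\big).$$
Let $R_k$ be the residual, shifted by a constant so that $R_k(0)=0$, and let $M_k=\operatorname{Cov}_\nu R_k$. For symmetric $\nu$ we simply have $R_2=D_2$. Define
$$B_{k,\lambda}=\arg\min_{B\in\mathcal A_{k-1}}\operatorname{tr}(B\Omega B^T),\qquad \Omega=\begin{cases}\lambda^2M_k+\Sigma,&\lambda<\infty,\\ M_k,&\lambda=\infty.\end{cases}$$

**Proposition 2.7 (Solution formula for the slope).** *Let $\theta=LU$ with $L\to0$, and let $(U,W)$ be $\nu$-regular. Suppose that, for some $k\ge2$,*
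$$\mathcal A_{k-1}\ne\emptyset,\qquad L^{k-1}\gg\delta,\qquad L^k/\delta\to\lambda\in[0,\infty],\qquad \mathcal O_k=\mathbb R^d\text{ if }\lambda=\infty.\tag{6}$$
*Then $B=B_{k,\lambda}$ is well defined and $\hat B\to B$. Up to errors that vanish in mean square,*
$$\frac{\theta-\hat BS}{\delta}=-B\big(\lambda R_k(U)+W\big)\quad(\lambda<\infty),\qquad \frac{\theta-\hat BS}{L^k}=-BR_k(U)\quad(\lambda=\infty).$$

The proof is in Appendix B.

**Theorem 2.8 (Limits at larger bandwidths).** *Assume A.1–A.5 and (6) with $L=\varepsilon$, and put $B=B_{k,\lambda}$. The following approximations hold in 2-Wasserstein distance, in probability.*

1. *If $\lambda=0$, the law of $\theta^*/\delta$ approaches $\mathcal N(B_{k-1}\xi_n,V_{k-1})$.*
2. *If $0<\lambda<\infty$, it approaches the law of $B(\xi_n-Z)-\lambda BR_k(U)$.*
3. *If $\lambda=\infty$, the law of $\theta^*/\varepsilon^k$ approaches that of $-BR_k(U)$. This limit is not a point mass when $\mathcal A_k=\emptyset$.*

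*Proof.* We have $\theta^*=\theta-\hat BS+\delta\hat B\xi_n$. Apply Lemma 2.1 and Proposition 2.7, noting that $B_{k,0}=B_{k-1}$. If $\mathcal A_k=\emptyset$, the part of degree $k$ of $BR_k$ is $BD_k\not\equiv0$. ∎

For a generic model this classification is complete. Suppose that each $\mathcal O_k$ has the largest possible dimension, $\min\{d,\binom{p+k}{p}-1\}$. Let $m$ be the largest $k$ with $\binom{p+k}p-1\le d$. Then $\mathcal A_m\ne\emptyset$ and $\mathcal O_{m+1}=\mathbb R^d$. Every sequence $\delta\ll L\ll1$ therefore has a subsequence satisfying (6) for some $k\le m+1$.

In particular, for $k\le m$ the adjusted posterior is asymptotically Gaussian with covariance $\delta^2V_k$ throughout the window
$$\delta^{1/k}\ll\varepsilon\ll\delta^{1/(k+1)}.$$
If $\xi_n$ converges in law to $\mathcal N(0,\Sigma)$, its center has the same asymptotic covariance. Equal-tailed credible intervals thus have asymptotically correct coverage in each of these windows, although they can widen from one window to the next.

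### 2.4 Observed summaries off the manifold

We now take the misspecified setting of Frazier et al. (2020), replacing A.4 and A.5 by the following.

- **A.6** $s_n=s_0+O(\delta)$. The function $|b(\theta)-s_0|^2$ has its unique minimum $\varepsilon_0^2>0$ at $\theta_0$, with Hessian $2H\succ0$. The kernel is the indicator of the unit ball. Finally, $\varepsilon^2=\varepsilon_0^2+L^2$, where $\delta\ll L^2\ll1$ and $NL^p\to\infty$.

**Theorem 2.9 (The limit under misspecification).** *Assume A.1–A.3, A.6 and (6), and let $\nu$ be uniform on $\{u:u^THu\le1\}$. Then $\hat B\to B_{k,\lambda}$ in probability, and the adjusted posterior concentrates at*
$$\theta_0+B_{k,\lambda}\big(s_0-b(\theta_0)\big).$$
*For a hypersurface ($d=p+1$) with unit normal $\mathbf n$, write*
$$s_0-b(\theta_0)=t\mathbf n,\qquad Q=\mathbf n^TD_2,\qquad \Gamma=(J^TJ)^{-1}J^TD_2 .$$
*If $Q\not\equiv0$, then (6) holds for every tolerance in A.6, and the limit is*
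$$\theta_0-t\,\frac{\operatorname{Cov}_\nu(\Gamma,Q)}{\operatorname{Var}_\nu Q}.\tag{7}$$

*Proof.* Appendix A shows that the conclusion of Lemma 2.1 holds with $U=\theta/L$ and this $\nu$. In the translated coordinates, Proposition 2.7 gives $\theta-\hat BS\to0$ in mean square and $\hat Bs_n\to B_{k,\lambda}s_0$.

For a hypersurface, $s_0-b(\theta_0)$ is normal by first-order optimality. If $Q\not\equiv0$, then $\mathcal O_2=\mathbb R^d$, so (6) holds with $k=2$ and $\lambda=\infty$. The elements of $\mathcal A_1$ are $B=(J^TJ)^{-1}J^T+w\mathbf n^T$ with $w\in\mathbb R^p$, and $BR_2=\Gamma+wQ$. Minimizing its total variance over $w$ gives (7). ∎

For generic models and tolerances $\varepsilon-\varepsilon_0\gg\delta$, this identifies the slope assumed by Frazier et al. (2020). The shift (7) does not depend on the noise covariance. It is inversely proportional to the size of the second fundamental form, so a nearly flat model can turn a small discrepancy into a large error.

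## 3. The number of simulations

We now show that regression adjustment uses the smallest possible simulation budget over Hölder classes.

Let $\Theta=[0,1]^p$, let $\pi$ be continuous and positive, and let $W\sim\mathcal N(0,\Sigma)$. Fix $\alpha>1$ and any smooth embedding $b_0:\Theta\to\mathbb R^d$. With $r=\lceil\alpha\rceil-1$ and $C^\alpha=C^{r,\alpha-r}$, put
$$\mathcal B_\alpha=\{b:\|b-b_0\|_{C^\alpha}\le\eta\}.$$
Here $\eta>0$ is small enough that $|b(\theta)-b(\theta')|\ge c|\theta-\theta'|$ throughout the class.

An **amortized method** runs the simulator at $N$ parameter values, which it may choose randomly and in response to earlier simulations. It then receives $s_n$ and outputs a distribution $\hat\Pi$. Single-round neural posterior estimation and ABC with a table of prior simulations are both examples. Writing $\Pi_b$ for the true posterior, define
$$\mathcal R_n(N)=\inf_{\text{methods}}\ \sup_{b\in\mathcal B_\alpha,\ \theta_0\in[1/4,3/4]^p}\mathbb E\,\mathrm{TV}\big(\hat\Pi,\Pi_b(\cdot\mid s_n)\big),$$
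where $s_n\sim\mathcal N(b(\theta_0),\delta^2\Sigma)$.

**Theorem 3.1 (Simulation complexity of amortized inference).** *We have $\mathcal R_n(N)\to0$ if and only if $N\gg\delta^{-p/\alpha}$. In that case the risk tends to zero for the adjustment of degree $r$ with a suitable bandwidth, followed by a Gaussian fit to the mean and covariance of $\theta^*$.*

*Proof.* **Sufficiency.** Choose $\delta\ll\varepsilon\ll\delta^{1/\alpha}$ with $N\varepsilon^p\to\infty$. It suffices to treat an arbitrary sequence of models $(b_n,\theta_{0,n})$, and we may pass to subsequences. Assume then that $\theta_{0,n}$ converges, as do the centered Taylor polynomials $T_n$ of degree $r$. The limiting Jacobian has rank $p$, and we define $B_1$ and $V_1$ from it.

Inequalities (2) and (3) hold with constants independent of $n$. The polynomials $f_0$ constructed in Lemma 2.4 converge, since their coefficients depend continuously on $T_n$. The proofs of Lemmas 2.1–2.4 use the model only through these inequalities and limits, so they apply to the sequence.

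Exactness gives convergence of the rescaled mean and covariance. The rescaled Gaussian fit therefore approaches $\mathcal N(B_1\xi_n,V_1)$ in total variation. By Lemma 2.2, so does the true posterior. The loss is bounded, so its expectation tends to zero.

**Necessity.** Suppose that $N\delta^{p/\alpha}$ is bounded along a subsequence, and fix any method. Put $h=a\delta^{1/\alpha}$, where the constant $a>0$ is so small that $[1/4,3/4]^p$ contains $2N$ disjoint balls of radius $h$. When the simulator is $b_0$, one of these balls is missed by all queries with probability at least $1/2$. Call its center $\theta_0$.

Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $1/2$. Define
$$v(\theta)=t\delta\,\chi\Big(\frac{\theta-\theta_0}h\Big)e_1,\qquad b_1(\theta)=b_0(\theta+v(\theta)).$$
Then $\|v\|_{C^\alpha}\le Ct\delta h^{-\alpha}=Cta^{-\alpha}$. We have $b_1-b_0=\int_0^1Db_0(\theta+\tau v)\,v\,d\tau$, and $C^\alpha$ is stable under products and composition with smooth maps. Hence $b_1\in\mathcal B_\alpha$ for a small fixed $t>0$.

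Put $\theta_1=\theta_0-t\delta e_1$. Since $\delta\ll h$, for large $n$ we have
$$b_1(\theta_1)=b_0(\theta_0),\qquad Db_1(\theta_1)=Db_0(\theta_0).$$
The observed summary thus has the same law under $(b_0,\theta_0)$ and $(b_1,\theta_1)$. By Lemma 2.2, applied along subsequences as above, the two posteriors approach
$$\mathcal N(\theta_0+\delta B_1\xi_n,\delta^2V_1)\quad\text{and}\quad \mathcal N(\theta_1+\delta B_1\xi_n,\delta^2V_1).$$
Their means differ by $t\delta e_1$, so their total variation distance is at least a constant $c_1>0$.

Run the method on both models with the same observed summary, simulator noise and internal randomness. The simulators agree outside the chosen ball, so the outputs coincide with probability at least $1/2$. By the triangle inequality, the two risks sum to at least $c_1/2-o(1)$. ∎

For $\delta=n^{-1/2}$, the necessary and sufficient budget is $N\gg n^{p/(2\alpha)}$, with no logarithmic gap. In particular, the linear adjustment of Beaumont et al. (2002) attains the optimal budget for simulators whose mean has a Lipschitz derivative.

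## 4. Conclusions and future work

The largest bandwidth at which regression-adjusted ABC recovers the posterior is determined by an order of contact with the summary manifold. For generic models the linear threshold is $n^{-1/4}$, and curvature lets polynomial adjustments go further. The same geometry gives the limit of the linear adjustment at larger bandwidths and under misspecification. Over Hölder classes, the resulting simulation budget is optimal among all amortized methods.

Our results are asymptotic in $n$ at fixed $p$, $d$ and $r$. A finite-sample theory would show when the gain from additional summaries outweighs the cost of fitting more coefficients. Two regimes also remain outside the analysis: tolerances with $\varepsilon-\varepsilon_0=O(\delta)$ under misspecification, and sequential methods that choose their simulations after seeing the data.

## A. Limit of the weighted sample

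### A.1 Proof of Lemma 2.1

Let $F(u,w)$ be continuous with polynomial growth. Put $v_n(u)=(b(\varepsilon u)-s_n)/\varepsilon$ and
$$I_n(F)=\varepsilon^{-p}\,\mathbb E[\omega F(U,W)]=\int\pi(\varepsilon u)\,\mathbb E_{n,\varepsilon u}\Big[F(u,W)\,K\Big(v_n(u)+\frac\delta\varepsilon W\Big)\Big]du .$$
By (2), $|v_n(u)|\ge c|u|-1$ for large $n$. By A.4, for every $q$,
$$K(v+y)\le C_q(1+|y|)^q(1+|v|)^{-q}.$$
Taking $q$ large and using A.3 bounds the integrand by $C(1+|u|)^{-p-1}$.

The discontinuities of $K$ lie on countably many spheres. Since $J$ is injective, $K$ is continuous at $Ju$ for almost every $u$. For such $u$, the kernel factor tends to $K(Ju)$ in probability. Weak convergence and uniform integrability of $W$, followed by dominated convergence in $u$, give
$$I_n(F)\to\pi(0)\int K(Ju)\,\mathbb EF(u,Z)\,du .\tag{8}$$
The limit is positive for $F=1$. Taking ratios proves the claim for $N=\infty$.

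For finite $N$, the variable $(N\varepsilon^p)^{-1}\sum_i\omega_iF(U_i,W_i)$ has mean $I_n(F)$. Since $\omega_i^2\le\omega_i$, its variance is at most $I_n(F^2)/(N\varepsilon^p)\to0$. Thus the total weight is positive with probability tending to one, and $\langle F\rangle\to\mathbb EF(U,Z)$ in probability.

Apply this to a countable convergence-determining family of bounded continuous functions and to the even powers of $|(u,w)|$. A diagonal argument gives almost sure regularity along a further subsequence. ∎

### A.2 The misspecified case

Under A.6, compactness and $H\succ0$ give
$$G(\theta):=|b(\theta)-s_0|^2-\varepsilon_0^2\ge c|\theta|^2 .$$
Put $\Delta=\delta W+s_0-s_n$, so that $|\Delta|\le C\delta(1+|W|)$. At $\theta=Lu$, the kernel equals one exactly when
$$L^{-2}\big[G(Lu)+2(b(Lu)-s_0)^T\Delta+|\Delta|^2\big]\le1 .$$
Since $\delta\ll L^2$, the left side tends to $u^THu$ in probability for fixed $u$.

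The same inequality forces $|u|^2\le C(1+|W|)$. The kernel is therefore at most $C_q(1+|W|)^q(1+|u|)^{-2q}$ for every $q$. The preceding proof now applies with $L$ in place of $\varepsilon$ and $\mathbf 1\{u^THu\le1\}$ in place of $K(Ju)$. ∎

### A.3 Total variation in Theorem 2.5

If A.3 holds in total variation, then for almost every $u$ the integrand of $I_n(F)$ converges uniformly over measurable $|F|\le1$. The same domination makes (8) uniform over these $F$. For $N=\infty$, the law of $(U,W)$ thus converges in total variation to that of $(U,Z)$.

By (4) and the proof of Lemma 2.4, $\theta^*/\delta-B_1\xi_n=\Phi_n(U,W)$, where for each fixed $u$ the polynomial $w\mapsto\Phi_n(u,w)$ converges coefficientwise to $-B_1w$. Append $d-p$ fixed linear coordinates so that the limiting map is invertible. The extended maps converge in $C^1$ on each ball, and hence are diffeomorphisms of that ball onto their images for large $n$.

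The change of variables formula and Scheffé's lemma show that the images of the Gaussian measure restricted to the ball converge in total variation. Let the ball grow and discard the appended coordinates. This gives $\Phi_n(u,Z)\to\mathcal N(0,V_1)$ in total variation for each $u$. Integration against $\nu$ completes the proof. ∎

## B. Derivation of the limiting slope

We prove Proposition 2.7. Write $\approx$ for equality up to an error that vanishes in mean square under $\langle\cdot\rangle$.

**The directions of lower order.** For $1\le j<k$, choose a basis $(z_{ji})_i$ of $\mathcal O_j\cap\mathcal O_{j-1}^\perp$. These vectors annihilate $D_1,\dots,D_{j-1}$, and $\delta\ll L^j$. Hence
$$\phi_{ji}:=L^{-j}z_{ji}^TS\approx z_{ji}^TD_j(U).$$
A nonzero vector in $\mathcal O_j\cap\mathcal O_{j-1}^\perp$ cannot also annihilate $D_j$. The polynomials $1$ and $z_{ji}^TD_j$ are therefore linearly independent, and they form a basis of $\mathcal H_k$. So the Gram matrix of $(1,\phi_{ji})$ converges to a positive definite matrix.

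**The remainder.** Put $\sigma=\delta$ if $\lambda<\infty$ and $\sigma=L^k$ otherwise. Taylor's theorem gives
$$X:=\frac{S-\sum_{j<k}D_j(\theta)}{\sigma}\approx\begin{cases}\lambda D_k(U)+W,&\lambda<\infty,\\ D_k(U),&\lambda=\infty.\end{cases}$$
Let $x_0+\sum x_{ji}\phi_{ji}$ be the least-squares projection of $X$ on $(1,\phi_{ji})$. Its coefficient vectors converge to those of the limiting projection onto $\mathcal H_k$. The noise contributes nothing to that limit, because $Z$ is centered and independent of $U$. Consequently
$$\tilde X:=X-\sum x_{ji}\phi_{ji}\approx\begin{cases}\lambda R_k(U)+W,&\lambda<\infty,\\ R_k(U),&\lambda=\infty,\end{cases}$$
and the covariance $\Omega_n$ of $\tilde X$ converges to $\Omega$.

**The reduced problem.** The space $\mathcal A_{k-1}$ is a translate of the matrices with rows in $\mathcal O_{k-1}^\perp$. Every slope is therefore uniquely $B+E$, with $B\in\mathcal A_{k-1}$ and the rows of $E$ in $\mathcal O_{k-1}$. For such $B$ we have $\theta-BS=-\sigma BX$.

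Minimizing first over $E$ and the intercept gives
$$\hat B=\bar B_n-\sigma\bar B_n\sum L^{-j}x_{ji}z_{ji}^T,\qquad \theta-\hat BS=-\sigma\bar B_n\tilde X,\tag{9}$$
where $\bar B_n$ minimizes $\operatorname{tr}(B\Omega_nB^T)$ over $\mathcal A_{k-1}$.

The matrix $\Omega$ is positive definite on $\mathcal O_{k-1}^\perp$. For $\lambda<\infty$ this follows from $\Sigma\succ0$. For $\lambda=\infty$, take a nonzero $z\perp\mathcal O_{k-1}$. Since $\mathcal O_k=\mathbb R^d$, the part of degree $k$ of $z^TR_k$ is $z^TD_k\not\equiv0$, and so $z^TM_kz>0$.

The limiting quadratic problem is thus strictly convex, and $\bar B_n\to B_{k,\lambda}$. Finally, $\sigma L^{-j}\to0$ for $j<k$, so (9) gives both conclusions of the proposition. ∎
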